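# Generalization in unitary compiling from four training states

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalization bounds for quantum machine learning charge a model for all of its trainable gates. In unitary compiling, most of these gates are needed just to express the target. We ask whether such gates cost any training data, and show that for typical targets they do not. Let the target be a random $n$-qubit brickwork circuit with $T\le c\,2^n/n^2$ gates. Almost surely, every circuit with at most $T$ gates, in any layout, that reproduces the target on four random product states equals the target. Three product states never suffice. For models with $s$ more parameters than the target, the worst-case requirement is $s/2+O(1)$ states, independently of $T$, of gate reuse, and of the number of architectures searched. A version with $O(s+1)$ states holds at polynomially many bits of precision. We also prove that four product states locally determine the textbook quantum Fourier transform at every system size.

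## I. Introduction

A variational compiler fits a circuit to pairs $(\psi_i,U\psi_i)$ of input and output states. The cost of each training step grows with the number $N$ of pairs, so one wants to know how small $N$ can be.

Caro et al. [1] proved that a quantum machine learning model (QMLM) with $T$ trainable gates has generalization error $O(\sqrt{T\log T/N})$. Their bound has been used to justify training on product states [2] and to accelerate compilers [3]. Their own experiments did far better than the bound. Near the solution, two weakly entangled states sufficed for the quantum Fourier transform (QFT) on 40 qubits.

Compiling has a feature that the bound ignores. A good compiler returns a circuit barely larger than necessary, so few of its gates are left over to memorize the data. This suggests a question:

*Is the amount of training data set by the size of the model, or only by its surplus over the target?*

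We show that, for random brickwork targets, only the surplus matters. With no surplus the answer is exactly four product states, even for exponentially deep circuits. Beyond that, each further state pays for two surplus parameters, and this rate is optimal. These guarantees cover every model that fits the data, whatever its layout or initialization.

## II. Results

### A. Framework

We ignore global phases and identify unitaries with their channels. Gate counts refer to two-qubit gates, and single-qubit gates are free.

The target $U$ is a brickwork circuit on a ring of $n=2m\ge4$ qubits. It has $D$ layers and $T=mD$ independent Haar-random gates. We assume that

$$D\le n/4\qquad\text{or}\qquad T\le c\,2^n/n^2, \tag{1}$$

where $c>0$ is a sufficiently small absolute constant. Such a circuit is described by

$$d=9T+3n$$

real parameters (Lemma A.2).

The training inputs $\psi_1,\dots,\psi_N$ are independent products of Haar-random qubit states. The loss, training error and prediction error of an $n$-qubit channel $\mathcal E$ are

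$$\ell(\mathcal E;\psi)=1-\langle\psi|U^\dagger\mathcal E(\psi)U|\psi\rangle,\qquad \hat R(\mathcal E)=\frac1N\sum_{i=1}^N\ell(\mathcal E;\psi_i),\qquad R(\mathcal E)=\mathbb E_\psi\,\ell(\mathcal E;\psi).$$

For unitary channels, $\ell$ is the compiling loss of Ref. [1] up to normalization.

A *model with $p$ parameters* is a countable union of semialgebraic sets of $n$-qubit channels, each of dimension at most $p$. It is fixed before the target and data are drawn. Its *surplus* is $s=p-d$. There are two main examples.

- All circuits with at most $T'$ gates, in all layouts, form a model with $s=9(T'-T)$.
- Any $n$-qubit QMLM of Ref. [1] with at most $T'$ trainable two-qubit channels lies in a model with $p=240T'$. It may contain arbitrary fixed channels, reuse its gates any number of times, and range over countably many architectures.

### B. Analytical results

We begin with the case of no surplus.

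**Theorem 1 (Four states).** *Let $N=4$. Almost surely, every circuit $V$ with at most $T$ gates and $\hat R(V)=0$ implements $U$.*

A compiler that returns a shortest circuit fitting four examples is therefore exactly correct. It need not know $T$ or the layout of the target.

Theorem 1 is a special case of our main result.

**Theorem 2 (Models with surplus).** *Fix a model with surplus $s$. Let $N\ge4$ and $N>s/2+1$. Almost surely, every $\mathcal E$ in the model with $\hat R(\mathcal E)=0$ equals $U$.*

The first condition on $N$ is sharp, and the second is sharp to within one state.

**Theorem 3 (Lower bounds).** *The following hold for every brickwork target and all product inputs.*

*(a) If $N\le3$, some circuit in the target's layout has $\hat R=0$ and $R\ge1/2$.*

*(b) For each $1\le N<2^n$, there is a fixed model with surplus $2N$ that contains $U$ and also a unitary with $\hat R=0$ and $R\ge 2/(3N)$. All its members are circuits with $T+O(N)$ gates.*

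The range (1) is also nearly the largest possible. Four output states carry fewer than $2^{n+3}$ real parameters, so they cannot determine $9T+3n$ independent ones when $T\ge2^n$.

The conclusion survives a small training error.

**Theorem 4 (Finite precision).** *Let $T'\ge T$, $s=9(T'-T)$ and $N=2s+5$. For $\varepsilon,\delta\in(0,1/2)$ there is $\eta>0$ with*

$$\log(1/\eta)\le\operatorname{poly}(T')\log\frac1{\varepsilon\delta}$$

*such that, with probability at least $1-\delta$, every circuit $V$ with at most $T'$ gates and $\hat R(V)\le\eta$ has $R(V)\le\varepsilon$.*

### C. Application to the quantum Fourier transform

The QFT is not a random circuit, so it needs a separate argument. We work near the solution, as in the 40-qubit experiment of Ref. [1].

**Theorem 5 (QFT).** *Let $n\ge2$, and let every gate of the textbook QFT circuit vary over all unitaries on its qubits. For almost every choice of four product inputs, there are a constant $C$ and a neighbourhood of the textbook gates on which*

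$$R(V)\le C\,\hat R(V).$$

*With three product inputs, or with fewer than $n-1$ computational basis inputs, every such neighbourhood contains a circuit with $\hat R=0$ and $R>0$.*

This gives rigorous counterparts to two observations in Ref. [1]: near the solution the training set need not grow with $n$, whereas the number of basis states grows at least linearly.

## III. Discussion

### A. Impact on compiling

Compilers penalize circuit size because hardware is noisy. Theorems 1 and 2 show that minimizing size also removes almost all need for training data. Conversely, Theorem 3(b) shows that $O(N)$ unnecessary gates already allow overfitting on $N$ examples.

Some assumption on the target is needed. If $U$ is the identity, every gate is spare, and the construction in Theorem 3(b) overfits with $T$ gates until $N=\Omega(T)$.

### B. Related work on generalization

The bounds of Refs. [1, 2] ask for $\tilde O(T)$ examples. Dimension counting in the style of Sontag [4] gives exact identification from $O(p)$ generic experiments, which again charges for the whole model. An unrestricted unitary needs $2^n$ pure inputs [5].

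The closest earlier work is by Haug and Kim [6]. They relate data requirements to the rank of a data quantum Fisher information metric, which is essentially the Jacobian rank studied below. For saturated ansätze they estimate the required number of states by a ratio of ranks, with numerical support. They propose this as an explanation of the experiments in Ref. [1]. Here the ranks are proved for circuits below saturation, and they yield global uniqueness against all competing architectures.

Related identifiability results are known for local Hamiltonians [7, 8]. The $\tilde\Theta(T)$ bounds of Zhao et al. [9] count physical uses of the unitary. We count distinct training pairs, as Ref. [1] does.

### C. Limitations and future outlook

We give no efficient training algorithm. The training error in Theorem 4 is exponentially small, which suits classical compilers but not losses estimated from measurements. It remains open whether an inverse-polynomial error suffices.

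In Theorem 5, the constant and the neighbourhood may depend on $n$ and on the inputs. The theorem concerns four product states, and does not prove that the two matrix product states used in Ref. [1] suffice.

## IV. Methods

Call the $m$ pairs of qubits coupled by the first layer *cells*. The following conditions hold almost surely.

- **(G1)** In each cell, the restrictions of $\psi_1,\dots,\psi_4$ are linearly independent and pairwise non-orthogonal.
- **(G2)** The numbers $\prod_{a\in S}|\langle\psi_{1,a}|\psi_{2,a}\rangle|$ are distinct for distinct sets $S$ of qubits.

Our upper bounds for brickwork targets rest on the following statement. It says that one output state already responds to every parameter outside the first layer.

**Theorem 6 (Rank theorem).** *Assume (1).*

*(a) For every product state $\psi_1$, the map from the gates to $U\psi_1$ has rank at least $9T-3m$ at some point.*

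*(b) Under (G1), the map from the gates to $(U\psi_1,\dots,U\psi_4)$ has rank at least $d$ at some point.*

We evaluate the rank at a Clifford circuit, a device taken from Haferkamp et al. [10]. Their lower bounds lose a polynomial factor. We cannot afford this, because every lost dimension would count as surplus. We therefore construct a Clifford circuit in which all two-qubit Pauli faults after the first layer have distinct syndromes.

Nearby faults are separated by a light-cone argument modelled on dual-unitary circuits with Bell-pair inputs [11]. Distant faults are separated by mixing [12]. A sequential local lemma, as in Peres and Schlag [13], combines the two.

Theorem 2 then follows by counting from the side of the model. A member of the model and one example leave only finitely many candidates for the deep layers of the target. Each further example imposes two real conditions on a wrong member. Theorem 4 is a quantitative form of this count, using covering nets as in Ref. [1].

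# Supplementary Information

## Appendix A: Auxiliary lemmata

**Lemma A.1 (Semialgebraic sets).**

*(i) If all fibres of a semialgebraic surjection $X\to Y$ have dimension at most $k$, then $\dim X\le\dim Y+k$. If all have dimension at least $k$, then $\dim X\ge\dim Y+k$.*

*(ii) A semialgebraic equivalence relation has a semialgebraic set of representatives.*

*(iii) If a real-analytic map on a connected manifold has rank at least $k$ somewhere, then the preimage of any semialgebraic set of dimension less than $k$ has measure zero.*

Parts (i) and (ii) are in Ref. [14], Chapters 4 and 6. For (iii), some $k\times k$ minor is nonzero almost everywhere. There, the corresponding $k$ output coordinates form a submersion, and the projection of the set to these coordinates is null.

**Lemma A.2 (Parameter count).** *The circuits with a fixed layout of $T'$ gates are products of $9T'+3n$ Pauli rotations about fixed axes.*

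*Proof.* Every gate equals $e^{i(\alpha XX+\beta YY+\gamma ZZ)}$ up to single-qubit gates on both sides. After merging neighbours, $2T'+n$ single-qubit gates remain. Each has three Euler angles. ∎

From now on, Pauli strings are taken up to phase. For a layer of gates, let $\Pi$ be the projection on functions of Pauli strings that, on each coupled pair, fixes $II$ and averages over the other 15 strings. Let $H_0$ be the space of functions that vanish at the identity and sum to zero.

**Lemma A.3 (Spectral gap [12]).** *For the two layers of a ring brickwork, $\|\Pi'\Pi\|\le4/5$ on $H_0$.*

Indeed, $\Pi'\Pi$ is the second-moment operator of two Haar-random layers, restricted to the span of the operators $P\otimes P$. Theorem 1 of Ref. [12] bounds its eigenvalues on the complement of the Haar-invariant vectors by $(4/5)^4$. For a product of two projections, these eigenvalues are the squared singular values.

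**Lemma A.4 (Negative moments).** *There is an absolute constant $C$ such that the following hold.*

*(i) Let $f\neq0$ be a polynomial of degree at most $q$ in each of $k$ variables, with lexicographically leading coefficient $f_0$. On the unit torus, $\mathbb E|f|^{-1/(2q)}\le C^k|f_0|^{-1/(2q)}$.*

*(ii) Let $f\ne0$ be a vector-valued polynomial on $(\mathbb C^2)^n$, homogeneous of degree two in each argument. On independent Haar-random unit vectors, $\mathbb E\|f\|^{-1/2}\le C^n(\mathbb E\|f\|^2)^{-1/4}$.*

*Proof.* (i) Factor $f$ in its first variable. Hölder's inequality and $\sup_w\mathbb E|z-w|^{-1/2}<\infty$ bound the expectation over that variable by $C$ times the same power of the leading coefficient. Iterate.

(ii) For $n=1$, project $f$ onto the direction of its largest coefficient. The result is a product of linear forms $l_1l_2$, with $\|l_1\|\|l_2\|$ at least a constant times $(\mathbb E\|f\|^2)^{1/2}$. Apply Cauchy–Schwarz and $\mathbb E|l|^{-1}=2/\|l\|$. For larger $n$, apply this to the first argument. Then regard $f$ as a polynomial in the other arguments with values in $L^2$ of the first, and iterate. ∎

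We also use the following observation. A normal operator is scalar if it has a spanning set of eigenvectors, one of which is non-orthogonal to all the others.

## Appendix B: Analytical results: details and proofs

### 1. Proof of the rank theorem

Number the layers $0,\dots,D-1$, and let cell $j\in\mathbb Z_m$ consist of the qubits $a_j,b_j$. Write each gate as a SWAP times a new gate, and move all SWAPs to the end. Up to a fixed permutation of the outputs, layer $t$ then couples $a_j$ to $b_{j+t}$. Any two consecutive layers still form a ring brickwork.

**A random Clifford circuit.** Choose layer 0 to map $\psi_1$ to a state $\phi$ that is a Bell pair in each cell, rotated by an independent uniformly random Clifford gate on $a_j$. Choose each later gate independently as

$$\tfrac12(I\otimes I+A\otimes I+I\otimes B-A\otimes B),$$

with $A,B$ independent and uniform in $\{X,Y,Z\}$. This is a Clifford involution. It maps $P\otimes I$ to itself if $P$ commutes with $A$, and to $P\otimes B$ otherwise. It acts symmetrically on $I\otimes P$.

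The *syndrome* of a Pauli string is its class modulo the stabilizer group of $\phi$. Strings with different syndromes map $\phi$ to orthogonal states. In each cell the syndrome takes four values, represented by $I,X,Y,Z$ on either qubit.

A *fault* in layer $t\ge1$ is one of the nine weight-two Paulis at the input of a gate $(a_j,b_{j+t})$. For a fault $\alpha$, let $Q_\alpha$ be its pull-back through layers $t-1,\dots,1$. The faults of layer 0 are the identity and the $3m$ single-qubit Paulis on the qubits $a_j$, with $Q_\alpha=\alpha$.

We show that, with positive probability, all $Q_\alpha$ have distinct syndromes.

**Lemma B.1 (Light cones).** *Let $\alpha\ne\beta$ be faults in layers $t\ge u$.*

*(i) If $u\ge1$ and $t-u<m$, the pull-back of $\alpha$ to the input of layer $u$ differs from $\beta$.*

*(ii) If $t+u<m$, then $Q_\alpha$ and $Q_\beta$ have different syndromes.*

*Proof.* Let $\alpha$ act on $(a_j,b_{j+t})$. Pull it back through $k<m$ layers. By induction on $k$, it is then supported on

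$$a_j,\dots,a_{j+k}\quad\text{and}\quad b_{j+t-k},\dots,b_{j+t}.$$

At each step, the partners of $a_j$ and $b_{j+t}$ lie outside the previous support. The components on these two qubits therefore never change.

For (i), equality would force $\beta$ to act on $(a_j,b_{j+t})$. Then $u\equiv t \pmod m$, so $u=t$ and $\beta=\alpha$.

For (ii), let $t\ge1$ and take $k=t-1$. The syndrome of $Q_\alpha$ vanishes outside the arc of cells $[j,j+t]$. In the two end cells, $Q_\alpha$ acts only on $a_j$ and $b_{j+t}$. So the syndrome is nonzero in both, and these two values determine the Pauli $\alpha$. The same holds for non-identity faults of layer 0, with one-cell arcs. In particular, none of these syndromes equals that of the identity.

If two syndromes agree, each arc contains the endpoints of the other. Since $t+u<m$, the arcs coincide, and hence $\alpha=\beta$. ∎

**Lemma B.2 (Mixing).** *There is an absolute $\lambda<1$ such that a fixed non-identity string, pulled back through $k$ consecutive random layers, takes any given value with probability at most $(4^n-1)^{-1}+\lambda^{k-1}$.*

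*Proof.* An averaged gate is a symmetric stochastic matrix on two-qubit strings. On the 15 non-identity strings it has loops. It is also irreducible there, because $P\otimes I$ and $I\otimes B$ both reach $P\otimes B$. Its nontrivial eigenvalues thus have modulus at most some $\rho<1$.

An averaged layer $\mathcal G$ therefore satisfies $\|\mathcal Gv\|\le\|(\rho+(1-\rho)\Pi)v\|$. All these operators are symmetric and preserve $H_0$. On $H_0$, Lemma A.3 gives

$$\|\mathcal G'\mathcal G\|\le\|(\rho+(1-\rho)\Pi')(\rho+(1-\rho)\Pi)\|\le1-(1-\rho)^2/5=:\lambda^2 .$$

Apply this to the point mass at the string minus the uniform distribution on non-identity strings. ∎

**Avoiding all collisions.** If $D\le n/4$, Lemma B.1(ii) already separates all faults. Otherwise $m\le T\le c2^n/n^2$, so taking $c$ small forces $n$ to be large.

Choose $L=\Theta(n)$ so that the bound of Lemma B.2 is at most $2\cdot4^{-n}$ for $k=L$. After $L$ layers, a non-identity string then lies in any given set of $2^n$ strings with probability at most $2^{1-n}$. Put

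$$\epsilon_n=(4^n-1)^{-1}+\lambda^{m/4-2}.$$

Let $E_t$ be the event that a fault $\alpha$ in layer $t$ shares its syndrome with another fault $\beta$ in some layer $u\le t$. This event depends only on the layers below $t$.

*Case $t\le2L$.* By Lemma B.1(ii), we may assume $t+u\ge m$. We claim that $Q_\alpha Q_\beta$ takes any given value with probability at most $\epsilon_n$.

- If $t-u\ge m/4$, condition on the layers below $\max(u,1)$ and apply Lemma B.2 to $\alpha$.
- Otherwise $u>3m/8$. By Lemma B.1(i), the product is not the identity at the input of layer $u$. Apply Lemma B.2 to layers $u-1,\dots,1$.

A string acting nontrivially on $w$ cells has trivial syndrome with probability at most $3^{-w}$ over layer 0. At most $(16m)^w$ strings act on fewer than $w$ cells. Take $w=\lceil\sqrt n\rceil$ and sum over the $O(n^3)$ pairs of faults:

$$\Pr[E_t]\le O(n^3)\left((16m)^w\epsilon_n+3^{-w}\right)=o(1/n).$$

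*Case $t>2L$.* Condition on the layers below $t-2L$.

- If $u\le t-L$, condition also on the remaining layers below $t-L$. A collision requires the pull-back of $\alpha$ through $L$ fresh layers to lie in a fixed set of $2^n$ strings. This has probability at most $2^{1-n}$.
- If $u>t-L$, the product of the two faults at the input of layer $u$ is the identity with probability at most $\epsilon_n$, by Lemmas B.1(i) and B.2. Otherwise it passes through the fresh layers $u-1,\dots,u-L$, and has trivial syndrome with probability at most $2^{1-n}$.

There are at most $9T$ faults. The conditional probability of $E_t$ is therefore at most

$$9m\left(9T\,2^{1-n}+9mL\,\epsilon_n\right).$$

For small $c$, the bounds in both cases are at most $\zeta=1/(8L)$. Let $\omega_t$ be the probability that none of $E_1,\dots,E_t$ occurs, with $\omega_t=1$ for $t\le0$. We have shown that

$$\omega_t\ge\omega_{t-1}-\zeta\,\omega_{t-2L}.$$

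By induction, $\omega_t\ge(1-2\zeta)\omega_{t-1}$. Indeed, the induction hypothesis gives $\omega_{t-1}\ge(1-2\zeta)^{2L}\omega_{t-2L}\ge\omega_{t-2L}/2$. Hence $\omega_{D-1}>0$.

**Computing the ranks.** Fix a circuit with no collisions. The vectors $Q_\alpha\phi$ are then orthonormal. We pull all derivatives of the output back to just after layer 0.

Perturbing a later gate by $e^{i\theta\alpha}$ gives the derivative $\pm iQ_\alpha\phi$. Perturbations of layer 0 give, modulo $\phi$, the complex span of the $3m$ vectors belonging to its non-identity faults. The rank is thus at least $9(T-m)+6m=9T-3m$. This proves (a).

For (b), take the $9(T-m)$ later faults together with the $15m$ generators of layer 0. These are $d$ directions. Suppose a real combination of them fixes all four outputs to first order. By orthogonality on $\psi_1$, the coefficients of the later faults vanish. The remaining traceless generator in each cell has the four restricted inputs as eigenvectors, so it vanishes by (G1). ∎

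### 2. Proof of Theorems 1 and 2

Let $G\cong\mathrm{PU}(4)^m$ be the group of first layers, of dimension $15m$. Let $\Sigma$ be the set of pure states that are products over cells, of dimension $6m$. "Product state" still means a product over qubits; these states form a set of dimension $2n$. Call a channel *splitting* if it maps every product state into $\Sigma$.

**Lemma B.3.** *(i) If $\mathcal W$ is not splitting, the product states that it maps into $\Sigma$ form a set of dimension at most $2n-2$.*

*(ii) If $\mathcal W$ is splitting and agrees with some $g\in G$ on inputs $\psi_1,\psi_2$ satisfying (G2), then $\mathcal W\in G$.*

*Proof.* Let $W$ be a Stinespring isometry of $\mathcal W$. Then $\mathcal W(\psi)\in\Sigma$ exactly when $W\psi$ is a product over the cells and the environment. This is the vanishing of certain $2\times2$ minors, so it defines a complex subvariety of the irreducible variety $(\mathbb{CP}^1)^n$. A proper subvariety has real codimension at least two, which proves (i).

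For (ii), the minors vanish identically. The tensor $W(v_1\otimes\dots\otimes v_n)$ therefore has rank one over the field of rational functions in the $v_a$. By Gauss's lemma, it is a tensor product of polynomial vectors, one for each cell and one for the environment.

The product is linear in each $v_a$. Hence each $v_a$ occurs in exactly one factor, and occurs linearly. So $W$ is a tensor product of linear maps, in which cell $j$ receives some set $S_j$ of input qubits. After rescaling, each factor is an isometry.

The two outputs in cell $j$ thus have overlap $\prod_{a\in S_j}|\langle\psi_{1,a}|\psi_{2,a}\rangle|$. Comparing with $g$ and using (G2) shows that $S_j$ is cell $j$ itself. Hence $\mathcal W\in G$. ∎

*Proof of Theorem 2.* By countability, we may assume that the model is a single semialgebraic set.

The set of targets has dimension at most $d$, and $G$ acts freely on it by right multiplication. Choose a semialgebraic set $\mathcal K$ of orbit representatives. Every target is uniquely $U=Kg$ with $K\in\mathcal K$ and $g\in G$, and $\dim\mathcal K\le d-15m$.

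The map $(K,\phi)\mapsto K\phi$ on $\mathcal K\times\Sigma$ has a domain of dimension at most $d-9m=9T-3m$. The set $\mathcal Z$ of states with infinitely many preimages therefore has dimension less than $9T-3m$. By Theorem 6(a) and Lemma A.1(iii), $U\psi_1\notin\mathcal Z$ almost surely. Assume this, together with (G1) and (G2).

Suppose that $\mathcal E\ne U$ fits the data. Then $\mathcal W=K^{-1}\circ\mathcal E$ agrees with $g$ on every training input. By (G1), an element of $G$ is determined by its action on $\psi_1,\dots,\psi_4$. If $\mathcal W$ were splitting, Lemma B.3(ii) would give $\mathcal W=g$ and so $\mathcal E=U$. Thus $\mathcal W$ is not splitting.

The tuples $(\mathcal E,K,g,\psi_1,\dots,\psi_N)$ with these properties form a semialgebraic set. We bound its dimension by choosing the entries in order.

1. The pair $(\mathcal E,\psi_1)$ ranges over a set of dimension at most $p+2n$.
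2. There are then finitely many choices of $K$, because $K(g\psi_1)=\mathcal E(\psi_1)\notin\mathcal Z$.
3. Each of $\psi_2,\dots,\psi_N$ then lies in a set of dimension at most $2n-2$, by Lemma B.3(i).
4. Finally, $g$ is determined by the states $g\psi_i=\mathcal W(\psi_i)$.

The corresponding points $(U,\psi_1,\dots,\psi_N)$ therefore form a set of dimension at most

$$p+2nN-2(N-1)<d+2nN,$$

where we used $s<2(N-1)$. By Theorem 6(b), the map from gates and inputs to $(U,\psi_1,\dots,\psi_N)$ has rank at least $d+2nN$ somewhere. By Lemma A.1(iii), the set has probability zero. ∎

Theorem 1 is the case $s=0$, by Lemma A.2.

### 3. Proof of Theorem 3

Expand $U^\dagger V=\sum_Pw_PP$ in Pauli strings. Random product states satisfy $\mathbb E\langle P\rangle\langle P'\rangle=\delta_{PP'}3^{-|P|}$, where $|P|$ is the weight. Hence

$$R(V)=\sum_P|w_P|^2\left(1-3^{-|P|}\right)\ge\tfrac23\left(1-|w_I|^2\right).$$

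Let $\xi$ be a unit vector on the first $q$ qubits, orthogonal to the restrictions of all training inputs. Then $V=U(I-2|\xi\rangle\langle\xi|)$ has zero training error, and $w_I=1-2^{1-q}$.

For (a), take $q=2$ and absorb the reflection into the first gate.

For (b), take $q=\lceil\log_2(N+1)\rceil$ and fix an $(N+1)$-dimensional subspace of the $q$-qubit space. It always contains a suitable $\xi$. Let the model consist of all targets and their products with reflections from this subspace. These reflections have $2N$ real parameters and cost $O(2^q)=O(N)$ gates [15]. Finally, $1-w_I^2\ge2^{1-q}\ge1/N$. ∎

### 4. Proof of Theorem 4

Below, $A$ denotes a quantity bounded by $2^{\operatorname{poly}(T')}$ that may change from line to line.

**The first four examples.** Parametrize each target gate by 15 Pauli rotations, and each qubit of $\psi_1,\dots,\psi_4$ by two. This uses $k=15T+8n$ angles. Each parametrization is a smooth surjection from a torus of the same dimension as its image. By the area formula, our distribution is the image of a density at most $A$ on the angles.

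The Pauli expectation values of the four outputs are Laurent polynomials in the variables $e^{i\theta}$. Their exponents lie in $[-2,2]$ and their coefficients in $4^{-k}\mathbb Z[i]$. The rank in Theorem 6(b) is attained almost everywhere. So we can select $d$ of these polynomials, and $d$ gate angles, whose Jacobian determinant $J$ is not identically zero.

The exponents of $J$ lie in $[-2d,2d]$, and its nonzero coefficients have modulus at least $4^{-kd}$. Lemma A.4(i) and Markov's inequality give $\Pr[|J|<\gamma]\le A\gamma^{1/(8d)}$. Choose $\gamma$ to make this at most $\delta/2$, with $\log(1/\gamma)\le\operatorname{poly}(T')\log(1/\delta)$.

Fix all unselected angles. By Bézout's theorem, the selected polynomials take each value at no more than $(4d)^d$ points where $J\ne0$. Also, $\sqrt\ell$ is the trace distance, so $\ell\le4r^2$ forces Pauli expectation values to agree within $4r$. A change of variables gives, for every fixed unitary $V'$,

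$$\Pr\left[|J|\ge\gamma\ \text{ and }\ \ell(V';\psi_i)\le4r^2\text{ for }i\le4\right]\le A\,r^d/\gamma. \tag{2}$$

**The remaining examples.** We have $\ell(V';\psi)=\|U\psi\wedge V'\psi\|^2$. For any fixed $U$ with $R(V')\ge\varepsilon/4$, Lemma A.4(ii) gives

$$\Pr_\psi\left[\ell(V';\psi)\le4r^2\right]\le A\,\varepsilon^{-1/4}r^{1/2}. \tag{3}$$

**Union bound.** By Lemma A.2, the circuits with at most $T'$ gates have an $r$-net in operator norm of size at most $Ar^{-(d+s)}$. Let $r\le\sqrt\varepsilon/2$ and $\eta=r^2/N$.

Suppose $\hat R(V)\le\eta$ and $R(V)>\varepsilon$. By the triangle inequality, a nearest net point $V'$ has loss at most $4r^2$ on every example, and $R(V')\ge\varepsilon/4$. Apply (2) to the first four examples and (3) to the other $2s+1$. The failure probability is at most

$$\frac\delta2+A\,r^{-(d+s)}\cdot\frac{r^d}{\gamma}\cdot\left(\varepsilon^{-1/4}r^{1/2}\right)^{2s+1}=\frac\delta2+\frac{A\,r^{1/2}}{\gamma\,\varepsilon^{(2s+1)/4}}.$$

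This is at most $\delta$ for some $r$ with $\log(1/r)\le\operatorname{poly}(T')\log(1/(\varepsilon\delta))$. ∎

## Appendix C: Application to the quantum Fourier transform

We prove Theorem 5, omitting the fixed final reversal of the qubits. Write $\mathsf H_k$ for the Hadamard gate on qubit $k$. After reordering gates on disjoint qubits, the textbook circuit is

$$F_1=\mathsf H_1,\qquad F_k=\mathsf H_k\,\Lambda_{k-1,k}\cdots\Lambda_{1,k}\,(F_{k-1}\otimes I).$$

Here $\Lambda_{jk}$ applies $D_j=\operatorname{diag}(1,e^{i\pi2^{j-k}})$ to qubit $j$, controlled on qubit $k$. Put $e(\theta)=(|0\rangle+e^{i\theta}|1\rangle)/\sqrt2$. On basis states,

$$F_{k-1}|x\rangle=\bigotimes_{j<k}e(\theta_j),\qquad\theta_j=\pi\sum_{l=j}^{k-1}x_l2^{j-l}.$$

There are $T=\binom n2$ two-qubit gates and $15T+3n$ parameters. A *gauge move* slides a single-qubit generator along one of the $2T$ internal wire segments. Gauge moves span at most $6T$ dimensions.

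We exhibit four inputs for which every perturbation fixing the outputs to first order is a combination of gauge moves.

**The inputs.** Take the basis states $00\dots0$, $11\dots1$ and $0101\dots$, together with a product state $\psi$. Write $\psi^{(l)}$ for its first $l$ qubits. We require three properties.

1. Every qubit of $\psi$ has two nonzero amplitudes.
2. $F_2\psi^{(2)}$ has four nonzero amplitudes in the joint eigenbasis of $Y_1$ and $X_2$.
3. For $l\ge3$, no nonzero operator $B=b+\sum_{j\le l}A_j$ annihilates $F_l\psi^{(l)}$. Here $b$ is real and $A_j$ is traceless Hermitian on qubit $j$.

The first two hold for almost every $\psi$. The third is a rank condition, so it holds almost everywhere once we have one example for each $l$.

The input $|0\dots0\rangle|+\rangle$ has output proportional to $u+v$, with $u=\bigotimes_je(0)$ and $v=\bigotimes_je(\pi2^{j-l})$. Expand in the local bases $\{u_j,v_j\}$. Each term of $Bu$ has at most one factor $v_j$, and each term of $Bv$ has at least two. So $B(u+v)=0$ implies $Bu=Bv=0$. Each $A_j$ then has eigenvectors $u_j$ and $v_j$. These are non-orthogonal for $j<l$, so $A_j=0$. Finally, $b+A_l$ annihilates a basis, so $B=0$.

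We now remove the perturbation from the gates $\Lambda_{jk}$ and $\mathsf H_k$, for $k=n,n-1,\dots,3$ in turn. At stage $k$ only $F_k$ is perturbed, so we restrict the inputs to their first $k$ qubits.

**Terms that flip qubit $k$.** Write the part of the generator at the input of $\Lambda_{jk}$ that flips qubit $k$ as

$$M_j\otimes|1\rangle\langle0|+M_j^\dagger\otimes|0\rangle\langle1|.$$

Suppose inductively that $M_1=\dots=M_{j-1}=0$. On a basis input $x$, consider the derivative just before $\mathsf H_k$. Its component with qubit $k$ flipped must vanish.

In that component, every later generator leaves qubit $j$ in the state $D_j^{x_k}e(\theta_j)$. The term from $M_j$ must therefore do the same, up to a scalar. This means $D_jM_je(\theta_j)\propto e(\theta_j)$ if $x_k=0$, and $M_j^\dagger e(\theta_j)\propto D_je(\theta_j)$ if $x_k=1$. In both cases,

$$e\left(\theta_j+x_k\pi(1+2^{j-k})\right)\ \text{ is an eigenvector of }D_jM_j.$$

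This angle, modulo $2\pi$, determines $x_j,\dots,x_k$. Our three basis inputs thus give three distinct eigendirections, so $D_jM_j$ is scalar. At the output of $\Lambda_{jk}$, the flipping term therefore acts on qubit $k$ alone. A gauge move passes it to the next gate.

At the end, only the generator at the input of $\mathsf H_k$ can flip qubit $k$. Its flipping part must vanish as well.

**Terms diagonal on qubit $k$.** Move the single-qubit terms on qubits $j<k$ into $F_{k-1}$, and those on qubit $k$ to the input of $\mathsf H_k$. Just after $F_{k-1}$, the total generator is

$$H'\otimes I+B\otimes|1\rangle\langle1|,\qquad B=b+\sum_{j<k}A_j,$$

where $H'$ comes from $F_{k-1}$. By property 1, the fourth input gives $BF_{k-1}\psi^{(k-1)}=0$. For $k\ge4$, property 3 gives $B=0$.

For $k=3$, the basis inputs show that $F_2|00\rangle$ and $F_2|01\rangle$ are eigenvectors of $H'$, and that $F_2|11\rangle$ is an eigenvector of $H'+B$. Hence $\langle0y|F_2^\dagger BF_2|11\rangle=0$ for $y=0,1$. The case $y=1$ gives $A_1\propto Y$, and the case $y=0$ gives $A_2\propto X$. Property 2 then gives $B=0$.

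Only a perturbation of $F_2$ remains. Gauge moves collect it into one traceless two-qubit generator. In the input frame, this has eigenvectors $|00\rangle,|11\rangle,|01\rangle,\psi^{(2)}$, so it vanishes.

**Conclusion.** At the textbook gates, the map from gates to the four outputs has rank at least $15T+3n-6T=d$. By analyticity, this holds for almost all quadruples of product inputs.

By Lemma A.2, the map from gates to unitaries has rank at most $d$ everywhere. By the constant rank theorem, nearby circuits therefore form a $d$-dimensional manifold, on which evaluation at the four inputs is an immersion. On a small neighbourhood, $\hat R(V)$ is then at least a constant times $\operatorname{dist}(V,F_n)^2$. Since $R(V)$ is at most a constant times the same quantity, $R\le C\hat R$.

For three product inputs, precede the circuit by $e^{i\theta|\xi\rangle\langle\xi|}$ on the first two qubits, with $\theta$ small and $\xi$ orthogonal to the restricted inputs. This can be absorbed into $\Lambda_{12}$.

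For fewer than $n-1$ basis inputs, choose a small nonzero real vector $(c_2,\dots,c_n)$ with $\sum_kc_kx_k=0$ for every training string $x$. Add $c_k$ to the phase angle of $\Lambda_{1k}$.

In both cases the unitary changes and the training outputs do not. ∎
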